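# A Short Proof of Ehrgott's Bound for the Multicriteria TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric travelling salesman problem is considered with several nonnegative weight functions, each satisfying the triangle inequality. Ehrgott analyzed versions of the tree and Christofides' algorithms which choose spanning trees and matchings of minimal $l_p$-norm. He proved that the weight vector of the resulting tour has relative $l_p$-distance at most $(2^p+1)^{1/p}$ from that of every Pareto optimal tour. We give a self-contained proof of a few lines, which covers both algorithms and all $1\le p\le\infty$ at once. For the tree algorithm with arbitrary tie-breaking, an example shows that the constant is best possible when $p=1$ or $p=\infty$.

**Keywords:** Multicriteria Optimization, Travelling Salesman Problem, Approximation Algorithms

**AMS subject classification:** 90C29, 90C27

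## 1 Introduction

When tours are judged by several criteria, there may be exponentially many Pareto optimal ones. It is therefore natural to ask how close a single tour can be to all of them. For symmetric nonnegative weights with triangle inequality, the main approximation result of Ehrgott [3, Theorem 5] gives a bound which depends neither on the number of nodes nor on the number of criteria.

In this paper we simplify the proof of that result. Our argument reduces Christofides' algorithm to the tree algorithm. Shortcuts, which both algorithms already use to produce a tour, also turn the spanning tree itself into a perfect matching of its odd degree nodes. Hence the best matching has no larger norm than a second copy of the tree, and one estimate serves for both algorithms.

Section 2 reviews earlier work and contains the algorithms, the proof and an example. The remainder of this introduction fixes the notation.

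### 1.1 Weights and Tours

Let $K_n$, $n\ge3$, be the complete graph with $Q$ weight functions $w_1,\dots,w_Q$. Throughout the paper we assume

$$0\le w_q(u,x)=w_q(x,u)\le w_q(u,v)+w_q(v,x)$$

for all $q$ and all distinct nodes $u,v,x$. For a multiset $H$ of edges let $f_q(H)=\sum_{e\in H}w_q(e)$ and $f(H)=(f_1(H),\dots,f_Q(H))$. The union of multisets is written $H+H'$, and vectors are compared componentwise.

A *tour* is a Hamiltonian cycle. A tour $C^*$ is *Pareto optimal* if no tour $C$ satisfies $f(C)\le f(C^*)$ and $f(C)\ne f(C^*)$.

### 1.2 Performance Ratios

We equip $\mathbb R^Q$ with a *monotonous* norm: $\|a\|\le\|b\|$ whenever $|a_q|\le|b_q|$ for all $q$. All $l_p$-norms are monotonous. Following [3, Definition 2], an algorithm is *$r$-approximate* if its output $C$ satisfies

$$\|f(C)-f(C^*)\|\le r\,\|f(C^*)\|$$

for every Pareto optimal tour $C^*$. As in [3], this notion makes no demand on the running time. We write $\rho(p)=\|(2,1)\|_p$, so that $\rho(p)=(2^p+1)^{1/p}$ for finite $p$ and $\rho(\infty)=2$.

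## 2 The Multicriteria TSP

For one criterion, the analysis of the tree algorithm is found in [8], and that of the matching algorithm is due to Christofides [1] and Serdyukov [9]. The versions based on a norm go back to Ehrgott and Feldmann [4].

The simplest earlier proof of Theorem 1 below that we know of is the one in [3]. It treats the two algorithms in separate theorems. For Christofides' algorithm it orders the odd degree nodes along $C^*$, builds two alternating matchings, and compares them with $C^*$. A lemma and a calculation with $p$-th powers then give the bound, and $p=\infty$ is left to a separate remark. Manthey and Ram [7], who approximate the Pareto set by a set of tours, also use the two alternating matchings.

Our ingredients are known.

- That a spanning tree contains edge-disjoint paths pairing its odd degree nodes is a standard fact about joins; see [2, 10] for this theory.
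- Glaßer, Reitwießner and Witek [5, 6] extract a matching from the tree in their deterministic approximation of Pareto sets for two criteria. This is the closest precedent for our first step.
- The operation we use is the familiar splitting off [10].
- The inequality $|a_q-b_q|\le\max\{a_q,b_q\}$ in our last step is the idea behind [3, Lemma 3].

The contribution here is to combine these into a single argument, which constructs no paths and never relates a matching to $C^*$. No result of the papers above is assumed in the proof.

### 2.1 Algorithms

A *shortcut* replaces two edges $[u,v]$, $[v,x]$ of a multigraph by the edge $[u,x]$, or by nothing if $u=x$. It reduces the number of edges and preserves the parity of every degree. By the assumptions on the weights, it increases no $f_q$.

The two algorithms of [3] differ only in Step 2.

---

**Algorithm 2.1: Tree Algorithm and Christofides' Algorithm**

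**Input:** Weights $w_1,\dots,w_Q$ on $K_n$

**Output:** A tour $C$

*Step 1.* Choose a spanning tree $T$ minimizing $\|f(T)\|$.

*Step 2.* In the tree algorithm, let $J=T$. In Christofides' algorithm, let $J$ be a perfect matching on the odd degree nodes of $T$ minimizing $\|f(J)\|$.

*Step 3.* Take an Euler tour of $T+J$, keep one visit to each node, and remove the other visits by shortcuts. Call the result $C$.

---

The multigraph $T+J$ is connected and has even degrees, so Step 3 is possible. All choices left open may be made arbitrarily.

### 2.2 Approximation Results

**Theorem 1** (Ehrgott [3]). *Let the weights be nonnegative and symmetric and satisfy the triangle inequality, and let the norm be $l_p$, $1\le p\le\infty$. Then the tree algorithm and Christofides' algorithm are $\rho(p)$-approximate. In fact, the output $C$ of either algorithm satisfies*

$$\|f(C)-f(C^*)\|_p\le\rho(p)\,\|f(C^*)\|_p\qquad\text{for every tour }C^*.$$

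**Proof:**

Apply shortcuts to $T$ until no two edges share a node. All degrees are now 0 or 1, and their parities have not changed. So what remains is a perfect matching on the odd degree nodes of $T$, of weight at most $f(T)$. Hence $\|f(J)\|\le\|f(T)\|$ in both algorithms.

Since $C$ arises from $T+J$ by shortcuts, and $C^*$ contains a spanning tree,

$$\|f(C)\|\le\|f(T)\|+\|f(J)\|\le2\|f(T)\|\le2\|f(C^*)\|.\tag{1}$$

The vectors $a=f(C)$ and $b=f(C^*)$ are nonnegative, so $|a_q-b_q|\le\max\{a_q,b_q\}$. Thus $a-b$ has no larger $l_p$-norm than the concatenation $(a,b)\in\mathbb R^{2Q}$, and (1) gives

$$\|a-b\|_p\le\|(a,b)\|_p=\big\|(\|a\|_p,\|b\|_p)\big\|_p\le\|(2,1)\|_p\,\|b\|_p.\qquad\square\tag{2}$$

The derivation of (1) uses only that the norm is monotonous. It therefore also proves Theorems 3 and 4 of [3], which concern the other performance ratio of that paper.

**Corollary 1.** *For weights as in Theorem 1 and any monotonous norm, the output $C$ of either algorithm satisfies $\big|\,\|f(C)\|-\|f(C^*)\|\,\big|\le\|f(C^*)\|$ for every tour $C^*$.*

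**Remark 1.** The inequality $\|f(C)\|\le2\|f(T)\|$ holds for an arbitrary spanning tree $T$. If Step 1 is solved only within a factor $\alpha$, the same proof gives the ratio $\|(2\alpha,1)\|_p$. In Step 2 of Christofides' algorithm, the matching obtained by shortcuts may replace the optimal one without affecting these bounds.

**Remark 2.** The refinement to $5/2$ for Christofides' algorithm with $p=1$ [3, Corollary 3] is a separate statement, which we do not simplify. In that case the algorithm is the classical one for the single weight $\sum_q w_q$. The classical guarantee $\|f(C)\|_1\le\frac32\|f(C^*)\|_1$ of [1] can then replace (1) in (2).

### 2.3 An Example

This section is not needed for the proof. It shows that, for the tree algorithm with unfavourable tie-breaking, the values $\rho(1)=3$ and $\rho(\infty)=2$ cannot be lowered.

Let $k$ be even and $Q=2$. The nodes are the points $(i,j)$ of a $k\times k$ grid, and $w_1$ is the horizontal distance $|j-j'|$. Let $T$ consist of the unit edges of all rows and of the first column. One Euler tour of $T+T$ yields the tour $C$ which visits the rows in order, each from left to right. Let $S$ be the tour which runs down and up the columns alternately and then returns to its start. Then

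$$f_1(T)=k(k-1),\qquad f_1(C)=2k(k-1),\qquad f_1(S)=2(k-1).$$

In each of the following cases, let $C^*$ be a Pareto optimal tour with $f(C^*)\le f(S)$.

- For $p=1$, let $w_2$ be the vertical distance $|i-i'|$. Every edge has $w_1+w_2\ge1$, with equality on $T$. So $T$ has minimal norm and $\|f(C^*)\|_1\ge k^2$. Moreover, $f_2(C)=2(k-1)$ and $f_2(S)=k(k-1)$. Hence $f(C)=(2k^2,0)+O(k)$ and $f(C^*)=(0,k^2)+O(k)$.

- For $p=\infty$, let $w_2=1$ on all edges. Every spanning tree has $f_2=k^2-1\ge f_1(T)$, so $T$ has minimal norm. Here $f(C)=(2k^2,k^2)+O(k)$ and $f(C^*)=(0,k^2)+O(k)$.

As $k\to\infty$, the ratio $\|f(C)-f(C^*)\|_p/\|f(C^*)\|_p$ tends to 3 in the first case and to 2 in the second.

## 3 Conclusions

We have derived Ehrgott's theorem, with its original hypotheses and constant, from the two displayed lines (1) and (2). The original proof was already elementary, and the saving is one of structure. The separate analysis of Christofides' algorithm, with its ordering of nodes and its two matchings, is replaced by shortcutting the tree, and $p=\infty$ needs no special treatment.

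We have not determined whether $\rho(p)$ is best possible for the tree algorithm when $1<p<\infty$, or for Christofides' algorithm when $p>1$.
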